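\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\tb}{\tilde{\bv{b}}}
\newcommand{\crs}{_{\times}}
\newcommand{\err}{_{\mathrm{err}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Convergence of the Multiplicative Extended Kalman Filter with Gyro Bias from Large Attitude Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unmodified continuous-time multiplicative extended Kalman filter with gyro bias is analyzed for exact measurements of constant reference vectors whose information matrix has distinct positive eigenvalues. Suppose that the ratio $\eps$ of bias to attitude bandwidth is small, the initial bias error is small against the attitude bandwidth, and the initial covariance has its steady-state order. The initial attitude is arbitrary. Under slow rotation, almost every such initial state converges. Over all bounded motions, the worst-case fraction that fails lies between $e^{-c'/\eps}$ and $e^{-c/\eps}$. For any tuning, bias error and rate bound, almost every initial attitude and covariance give convergence once the covariance is sufficiently inflated.
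\end{abstract}

\section{Introduction}

For four decades, attitude and gyro bias have been estimated in practice with the multiplicative extended Kalman filter (MEKF) \cite{Leff82,Mark03,Cras07}. The filter is often started far from the true attitude. The available convergence theorems for it and for related Riccati observers, however, are local \cite{Barr17,Hame18,Meli26}. Global and semiglobal guarantees have come from other estimators, among them nonlinear complementary filters \cite{Maho08,Grip12}, filters that leave the rotation group \cite{Bati12,Mart16}, hybrid observers \cite{Berk16}, and a Kalman filter linearized about an auxiliary observer \cite{Stov18}.

The closest result on the MEKF itself is due to Jensen \cite{Jens11}. He recognized the bias-free MEKF and the constant gain MEKF as complementary filters with matrix gains, and extended the Lyapunov argument of \cite{Maho08} to them. He also pointed out that the argument does not reach the full MEKF, whose bias gain need not be positive definite.

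This work treats the full MEKF, without projection, switching or an auxiliary observer. As in \cite{Jens11}, time is continuous, the measurements are exact, and the reference vectors are constant and satisfy a generic eigenvalue condition. Let $\eps$ be the ratio of the bandwidth of the bias loop to that of the attitude loop. The first two results assume that $\eps$ is small. They concern initial states with any attitude, a bias error that is small against the attitude bandwidth, and a covariance of steady-state order.
\begin{enumerate}
\item If the rotation rate is small against the attitude bandwidth, almost every such state converges exponentially. For any bounded motion, however fast, the fraction that fails is at most $e^{-c/\eps}$, with $c$ independent of the motion (Theorem \ref{thm:main}).
\item This order is exact. A motion whose rate is bounded independently of $\eps$ makes a fraction of at least $e^{-c'/\eps}$ fail. Thus the MEKF is not almost globally convergent, but its failures from these states are exponentially rare (Theorem \ref{thm:sharp}).
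\item For every $\eps$ and any bounds on the rate and the bias error, almost every initial attitude and covariance give convergence once the covariance is multiplied by a large enough factor (Theorem \ref{thm:inflate}).
\end{enumerate}
Here ``almost every'' and ``fraction'' refer to a measure in which the initial covariance also varies.

The proofs rest on a basin of attraction that does not depend on the motion (Lemma \ref{lem:capture}), and on the behavior of the bias estimate while the attitude error lingers near a half turn. Several tools are borrowed: Friedland's separate-bias coordinates \cite{Frie69}, an averaged equation of the kind Ljung used for the extended Kalman filter as a parameter estimator \cite{Ljun79}, slow manifolds \cite{Feni79,Jelb23}, and relaxed controls \cite{Gamk78}. The third result is related in spirit to high-gain extended Kalman filtering \cite{Deza92}, although only the initial covariance is enlarged here.

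\section{Attitude Estimation} \label{sec:att}

The attitude $C\in SO(3)$ maps body to inertial coordinates and obeys $\dot C=C\bv\omega\crs$. A \emph{motion} is a continuously differentiable path $C(t)$, $t\ge0$, with bounded $\bv\omega$. The measurements are
\begin{equation}
\check{\bv\omega}=\bv\omega+\bv b,\qquad \check{\bv v}_n=C^T\bv r_n ,
\end{equation}
where the bias $\bv b$ and the finitely many unit vectors $\bv r_n$ are constant. The filter gives the $n$th vector the weight $\sigma_n^{-2}$. It is assumed throughout that
\[
A=\sum_n\sigma_n^{-2}(I-\bv r_n\bv r_n^T)
\]
has distinct positive eigenvalues. For two vectors, this excludes only a parallel pair and a perpendicular pair with equal weights. The inertial frame is chosen so that $A=\diag(a_1,a_2,a_3)$ with $a_1<a_2<a_3$.

The errors of an estimate $(\hat C,\hat{\bv b})$ are $E=C\hat C^T$ and $\tb=\bv b-\hat{\bv b}$. The measurement cost and its gradient are
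\[
\Phi=\frac12\sum_n\sigma_n^{-2}|E^T\bv r_n-\bv r_n|^2,\qquad
\bv e=\sum_n\sigma_n^{-2}(E^T\bv r_n)\times\bv r_n .
\]
Let $(q_0,\bv x/2)$, with $q_0\ge0$, be the unit quaternion of $E$, and put $J=q_0I+\frac12\bv x\crs$. If $\dot E=E\bv y\crs$, then $\dot\Phi=\bv e^T\bv y$, and $\dot{\bv x}=J\bv y$ wherever $q_0>0$. Moreover,
\begin{equation}\label{eqn:quat}
\Phi=\tfrac12\bv x^TA\bv x,\quad \bv e=J^TA\bv x,\quad \bv x^T\bv e=q_0\bv x^TA\bv x,\quad \|J\|\le1,\quad \|J-I\|\le|\bv x| .
\end{equation}
The vector $\bv e$ vanishes exactly at $D_0=I$ and at the half turns $D_1,D_2,D_3$ about the coordinate axes, where $\Phi(D_i)=2a_i$. For $E=D_i\exp(\bv y\crs)$,
\begin{equation}\label{eqn:hess}
\bv e=H_i\bv y+O(|\bv y|^2).
\end{equation}
Here $H_0=A$, and each of $H_1,H_2,H_3$ is diagonal and nonsingular with a negative entry. These standard facts \cite{Maho08} are verified in the Appendix.

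\section{Multiplicative Extended Kalman Filter} \label{sec:mekf}

With $\bv\omega\err=\sum_n\sigma_n^{-2}\check{\bv v}_n\times\hat C^T\bv r_n$ and tuning constants $\sigma_\omega,\sigma_b>0$, the MEKF is
\begin{subequations}\label{eqn:mekf}
\begin{align}
\dot{\hat C}&=\hat C(\check{\bv\omega}-\hat{\bv b}+P_a\bv\omega\err)\crs,\qquad \dot{\hat{\bv b}}=P_c^T\bv\omega\err,\\
\dot P&=FP+PF^T+\diag(\sigma_\omega^2I,\sigma_b^2I)-P\,\diag(\hat C^TA\hat C,0)\,P,
\end{align}
\end{subequations}
where $P(0)>0$ and
\[
P=\begin{bmatrix}P_a&P_c\\P_c^T&P_b\end{bmatrix},\qquad
F=\begin{bmatrix}-\bv\omega'\crs&-I\\0&0\end{bmatrix},\qquad
\bv\omega'=\check{\bv\omega}-\hat{\bv b}+\theta P_a\bv\omega\err .
\]
The constant $\theta\in[0,1]$ covers the usual conventions for transporting the covariance. The classical filter without covariance reset has $\theta=0$, the form in \cite{Jens11} has $\theta=\frac12$, and the right-invariant filter with an appended bias has $\theta=1$. A solution \emph{converges} if $(E,\tb)\to(I,\bv0)$ exponentially, and \emph{fails} otherwise.

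Put $\sigma_v=a_1^{-1/2}$. The attitude bandwidth, and the ratio of the bias bandwidth $\sigma_b/\sigma_\omega$ to it, are
\begin{equation}
k=\sigma_\omega/\sigma_v,\qquad \eps=\sigma_b\sigma_v/\sigma_\omega^2 .
\end{equation}
From now on, time is measured in units of $1/k$, rates and biases in units of $k$, and $A$ in units of $a_1$. The blocks $P_a$, $P_c$, $P_b$ are measured in units of $\sigma_\omega\sigma_v$, $\sigma_\omega^2$, $\sigma_\omega^3/\sigma_v$. Then (\ref{eqn:mekf}) holds with $\sigma_\omega=1$, $\sigma_b=\eps$, and $I\le A\le\kappa I$, where $\kappa=a_3$.

Let $\Sigma$ be the covariance with its attitude part in inertial coordinates, so that $\Sigma_a=\hat CP_a\hat C^T$, $\Sigma_c=\hat CP_c$, and $\Sigma_b=P_b$. As $\hat C\bv\omega\err=\bv e$, the error dynamics are
\begin{subequations}\label{eqn:err}
\begin{align}
\dot E&=-E(\hat C\tb+\Sigma_a\bv e)\crs,\qquad \dot{\tb}=-\Sigma_c^T\bv e,\\
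\dot\Sigma&=G\Sigma+\Sigma G^T+\diag(I,\eps^2I)-\Sigma\,\diag(A,0)\,\Sigma,
\end{align}
\end{subequations}
with
\[
G=\begin{bmatrix}\Omega&-\hat C\\0&0\end{bmatrix},\qquad \Omega=(1-\theta)(\Sigma_a\bv e)\crs,\qquad \hat C=E^TC .
\]
The motion enters (\ref{eqn:err}) only through the bounded matrix $C(t)$. This is what makes estimates that are uniform in $\bv\omega$ possible.

Following the separate-bias decomposition \cite{Frie69}, define
\[
S=\Sigma_a-\Sigma_c\Sigma_b^{-1}\Sigma_c^T,\qquad Z=-\Sigma_c\Sigma_b^{-1},\qquad R=\Sigma_b/\eps .
\]
Then $\Sigma_a=S+\eps ZRZ^T$, and (\ref{eqn:err}) is equivalent to
\begin{subequations}\label{eqn:sf}
\begin{align}
\dot E&=-(C\tb)\crs E-E(\Sigma_a\bv e)\crs,\\
\dot S&=[\Omega,S]+I-SAS+\eps^2ZZ^T,\label{eqn:S}\\
\dot Z&=(\Omega-SA)Z+E^TC-\eps ZR^{-1},\label{eqn:Z}\\
\dot{\tb}&=\eps RZ^T\bv e,\qquad \dot R=\eps(I-RZ^TAZR).\label{eqn:slow}
\end{align}
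\end{subequations}
The two lemmas of this section hold for every $\eps>0$.

\begin{lem}\label{lem:cov}
Solutions exist for all $t\ge0$, with $\Sigma>0$. Let $p_0\ge\|\Sigma_b(t_0)\|$ and $p(t)=p_0+\eps^2(t-t_0)$. Then, for $t>t_0$, $\|\Sigma_b\|\le p$ and
\begin{align}
\|\Sigma_a\|&\le\max\left\{2,\;4p^{1/3},\;\min\left(\|\Sigma_a(t_0)\|,\tfrac{2}{t-t_0}\right)\right\},\label{eqn:Sa}\\
\|S^{-1}\|&\le\min\left\{\|S^{-1}(t_0)\|+\kappa(t-t_0),\;\max\left(\|S^{-1}(t_0)\|,\sqrt\kappa\right)\right\}.\label{eqn:Sinv}
\end{align}
If $|\bv\omega'|\le W'$ on $[t-\tau,t]$, then $\|\Sigma(t)\|$ has a bound that depends only on $W'$, $\tau$, $\eps$, and $A$.
\end{lem}

\begin{proof}
The first bound follows from $\dot\Sigma_b\le\eps^2I$. Commutators do not contribute to the derivatives of extreme eigenvalues, which exist almost everywhere. As $\|\Sigma_c\|^2\le p\|\Sigma_a\|$,
\[
\ddt\|\Sigma_a\|\le1+2\sqrt{p\|\Sigma_a\|}-\|\Sigma_a\|^2 .
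\]
The right side is at most $-\frac12\|\Sigma_a\|^2$ when $\|\Sigma_a\|\ge\max(2,4p^{1/3})$. Since $p$ increases, this gives (\ref{eqn:Sa}). Similarly, (\ref{eqn:S}) gives $\ddt\|S^{-1}\|\le\kappa-\|S^{-1}\|^2$, and hence (\ref{eqn:Sinv}). Thus $\Sigma$, $G$, and $\tb$ are bounded on finite intervals, and so is $\Sigma^{-1}$ by (\ref{eqn:info}) in the Appendix. Solutions are therefore global.

The last statement is the classical observability bound \cite{Jazw70}. Along a given solution, $P$ is the optimal error covariance for a linear model with drift $F$ and attitude information rate at least $I$. A free solution of that model starting at $(\bv x_0,\bv\beta)$ has, after a time $s$, an attitude component of length $|\bv x_0-s\bv\beta|+O(W's^2|\bv\beta|)$. The observability Gramian of a short enough window ending at $t$ is therefore uniformly positive definite. The least squares estimate from this window has a bounded error covariance, whatever the prior, and $P(t)$ is no larger.
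\end{proof}

Now consider the usual quadratic form of the Kalman filter. Put
\[
\bv\xi=(\bv x,\tb),\qquad (\bv\eta_a,\bv\eta_b)=\Sigma^{-1}\bv\xi,\qquad V=\bv\xi^T\Sigma^{-1}\bv\xi,\qquad m=|\tb|+2|\Sigma_a\bv e| .
\]
The attitude block of $\Sigma^{-1}$ is $S^{-1}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:cs}
|\bv x|^2\le\|\Sigma_a\|V,\qquad |\tb|^2\le\|\Sigma_b\|V,\qquad |\bv\eta_a|^2\le\|S^{-1}\|V .
\end{equation}
By (\ref{eqn:err}), $\dot{\bv\xi}=G\bv\xi-\Sigma(\bv e,\bv0)+(\bv\nu,\bv0)$, where
\[
\bv\nu=-(J-I)(\hat C\tb+\Sigma_a\bv e)-\Omega\bv x,\qquad |\bv\nu|\le m|\bv x| .
\]
If $|\bv x|\le1$, then $2q_0-1>0.7$, and (\ref{eqn:quat}) and (\ref{eqn:info}) yield
\begin{align}
\dot V&=-(2q_0-1)\bv x^TA\bv x-|\bv\eta_a|^2-\eps^2|\bv\eta_b|^2+2\bv\eta_a^T\bv\nu\nonumber\\
&\le-0.7|\bv x|^2-|\bv\eta_a|^2-\eps^2|\bv\eta_b|^2+2m|\bv x||\bv\eta_a| .\label{eqn:Vdot}
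\end{align}
Fast tumbling can make the bias nearly unobservable and $\Sigma_b$ very large, so a bound on $V$ alone does not control $\tb$. The next lemma shows that $V$ decays at least as fast as $\Sigma_b$ can grow.

\begin{lem}[A basin independent of the motion]\label{lem:capture}
Let $K\ge2\kappa$ and $\delta_0=1/(20K^4)$. Suppose that at some time $t_0$, and for some $p_0\ge\max(\|\Sigma_b(t_0)\|,2\eps^2)$,
\[
\|S^{-1}\|\le K,\qquad \|\Sigma_a\|\le2K,\qquad |\bv x|\le\delta_0,\qquad p_0V\le\delta_0^2 .
\]
Then the solution converges, for every motion.
\end{lem}

\begin{proof}
At $t_0$, $|\bv x|<1$ and $m<1/5$. Consider the maximal interval on which both inequalities hold. There, (\ref{eqn:Vdot}) gives
\[
\dot V\le-\tfrac12(|\bv x|^2+|\bv\eta_a|^2)-\eps^2|\bv\eta_b|^2 .
\]
Also $V=\bv\eta_a^T\bv x+\bv\eta_b^T\tb$ and $|\tb|^2\le pV$, so that $V\le|\bv x|^2+|\bv\eta_a|^2+p|\bv\eta_b|^2$. Because $\eps^2/p\le\frac12$, it follows that
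\begin{equation}\label{eqn:pV}
\dot V\le-(\eps^2/p)V .
\end{equation}
Thus $pV$ does not increase, and $|\tb|\le\delta_0$.

By (\ref{eqn:Sinv}), $\Sigma_a\ge S\ge I/K$, and so
\begin{equation}\label{eqn:Phidot}
\dot\Phi\le|\bv e|\left(|\tb|-|\bv e|/K\right).
\end{equation}
As $|\bv e|\ge|\bv x|/2$, the cost decreases whenever $|\bv x|>2K\delta_0$. Hence $|\bv x|\le2\sqrt\kappa K\delta_0\le K^2\delta_0$.

By (\ref{eqn:Sa}), either $\|\Sigma_a\|\le2K$ or $\|\Sigma_a\|^3\le64p$. In the second case, $\|\Sigma_a\|^2|\bv x|^2\le64pV\le64\delta_0^2$. In both cases, $|\Sigma_a\bv e|\le\kappa\|\Sigma_a\||\bv x|\le K^4\delta_0$, so $m\le3/20$. The interval is therefore $[t_0,\infty)$.

Finally, $|\bv\omega'|\le|\bv\omega|+m$ is bounded, so $\Sigma$ is bounded by Lemma \ref{lem:cov}. The derivation of (\ref{eqn:pV}) may then be repeated with a large constant in place of $p$. Hence $V$ and $\bv\xi$ decay exponentially.
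\end{proof}

\section{Convergence with a Slow Bias Loop} \label{sec:main}

Fix any $K\ge2\kappa$. Let $\mathcal D(\delta)$ be the set of states $(E,S,Z,\tb,R)$ with
\[
E\in SO(3),\qquad |\tb|\le\delta,\qquad K^{-1}I\le S\le KI,\qquad K^{-1}I\le R\le KI,\qquad |Z|\le K .
\]
In physical units, this admits every attitude, every bias error up to $\delta k$, and in particular every block-diagonal covariance within a factor $K$ of $\diag(\sigma_\omega\sigma_vI,\sigma_\omega\sigma_bI)$. The latter is the order of the steady-state covariance at rest. Volume means Haar measure in $E$ and Lebesgue measure in the other variables.

In this section, the constants implied by $O(\cdot)$ depend only on $A$, $\theta$, and $K$. The number $d>0$ is sufficiently small in terms of the same data, and $\eps\le d^2$. Let $\mathcal X$ be the compact set of states with
\[
|\tb|\le d,\qquad K^{-1}I\le S\le KI,\qquad K^{-3}I\le R\le2KI,\qquad |Z|\le K^2 .
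\]
The first lemma shows that a failing solution spends nearly all of its time near the half turns. The second shows that few solutions can do so.

\begin{lem}\label{lem:itin}
Suppose that a solution starts in $\mathcal D(d)$ and fails, and that $|\tb|\le d$ and $R\le2KI$ on $[0,T)$, where $T\le\infty$. Then the solution lies in $\mathcal X$ on $[0,T)$. Apart from a set of times of total length at most $L$, the interval $[0,T)$ consists of at most three subintervals, on each of which the state lies in one of the sets
\[
\mathcal U_i=\mathcal X\cap\left\{E=D_i\exp(\bv y\crs),\ |\bv y|\le c_0d,\ |S-A^{-1/2}|\le c_0d\right\},\qquad i=1,2,3 .
\]
Here $c_0$ depends only on $A,\theta,K$, and $L$ depends only on these and $d$.
\end{lem}

\begin{proof}
By (\ref{eqn:Sinv}), $S\ge I/K$. As long as $\eps|Z|\le1$, (\ref{eqn:S}) gives $\ddt\|S\|\le2-\|S\|^2$, and so $S\le KI$. Put $N=\tr(Z^TS^{-1}Z)$. The terms containing $\Omega$ cancel in $\dot N$, and those containing $\eps$ are nonpositive. This leaves
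\begin{equation}\label{eqn:N}
\dot N\le-\tr(Z^TAZ)-|S^{-1}Z|^2+2\,\tr(Z^TS^{-1}\hat C)\le3-N/K .
\end{equation}
Hence $N\le K^3$ and $|Z|\le K^2$, so $\eps|Z|<1$ persists. By (\ref{eqn:slow}), the least eigenvalue of $R$ increases whenever it equals $K^{-3}$. The solution therefore stays in $\mathcal X$, where $I/K\le\Sigma_a\le2KI$.

By (\ref{eqn:hess}), the set $\{|\bv e|\le2Kd\}\subset SO(3)$ consists of four pieces $\mathcal G_i$, on which $E=D_i+O(d)$ and $\Phi=\Phi(D_i)+O(d^2)$. Since
\[
V=(\bv x+Z\tb)^TS^{-1}(\bv x+Z\tb)+\eps^{-1}\tb^TR^{-1}\tb ,
\]
a visit to $\mathcal G_0$ would give $2K\eps V=O(d^2)$. Lemma \ref{lem:capture} with $p_0=2K\eps$ would then give convergence. So $\mathcal G_0$ is not visited.

Outside the four pieces, (\ref{eqn:Phidot}) gives $\dot\Phi\le-d|\bv e|\le-2Kd^2$, while $|\dot E|=O(|\bv e|)$. Every excursion outside them thus lasts a time $O(d^{-2})$. An excursion from $\mathcal G_i$ can end only in $\mathcal G_i$ or in a piece of lower cost. If it returns to $\mathcal G_i$, it has lowered $\Phi$ by $O(d^2)$, so its path has length $O(d)$. The intervals between the first and last visits to $\mathcal G_1$, $\mathcal G_2$, $\mathcal G_3$ are therefore disjoint, they cover all but a time $O(d^{-2})$, and $E=D_i+O(d)$ on them.

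On such an interval $\Omega=O(d)$, and $\Delta=S-A^{-1/2}$ obeys
\[
\dot\Delta=(\Omega-SA)\Delta-\Delta A^{1/2}+O(d).
\]
As in (\ref{eqn:N}), $\bv z^TS^{-1}\bv z$ does not increase along $\dot{\bv z}=(\Omega-SA)\bv z$. The transition matrix of $\Omega-SA$ is thus bounded by $K$. Since $A^{1/2}\ge I$, it follows that $\Delta=O(d)$ after a time $\log(1/d)$. This initial part of each interval is discarded.
\end{proof}

\begin{lem}\label{lem:vol}
There are $\gamma,\Lambda>0$, depending only on $A,\theta,K$, with the following property. For every motion and $0\le t_1\le t_2$, the initial states whose solutions lie in $\mathcal X$ on $[0,t_1]$ and in $\mathcal U_i$ on $[t_1,t_2]$ form a set of volume $O(e^{\Lambda t_1-\gamma(t_2-t_1)})$.
\end{lem}

\begin{proof}
Use the four groups of coordinates $(\tb,R)$, $\bv y$, $S$, $Z$, in this order. In these coordinates $\mathcal U_i$ is convex. Up to an error $O(d)$, the Jacobian of (\ref{eqn:sf}) on $\mathcal U_i$ is bounded and block lower triangular, with diagonal blocks
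\[
0,\qquad -A^{-1/2}H_i,\qquad X\mapsto-A^{1/2}X-XA^{1/2},\qquad X\mapsto-A^{1/2}X .
\]
Together these form a constant diagonal matrix with at least one positive entry. Let $2\gamma$ be the least positive entry that occurs for $i=1,2,3$. Multiply the four groups of coordinates by $1,\mu,\mu^2,\mu^3$. The Jacobian then differs from the diagonal matrix by $O(\mu+d\mu^{-3})$. This is at most $\gamma$ in norm if first $\mu$ and then $d$ are small.

Split the difference of two solutions in $\mathcal U_i$ as $(\bv\Delta_+,\bv\Delta_-)$, where $\bv\Delta_+$ holds the coordinates with positive diagonal entries. For $Q=|\bv\Delta_+|^2-|\bv\Delta_-|^2$, the mean value theorem gives
\[
\dot Q\ge4\gamma|\bv\Delta_+|^2-2\gamma\left(|\bv\Delta_+|^2+|\bv\Delta_-|^2\right)=2\gamma Q .
\]
As $Q$ is bounded, $\bv\Delta_-(t_1)=\bv0$ implies $|\bv\Delta_+(t_1)|=O(e^{-\gamma(t_2-t_1)})$. By Fubini's theorem, the states at time $t_1$ that stay in $\mathcal U_i$ until $t_2$ have volume $O(e^{-\gamma(t_2-t_1)})$. The divergence of (\ref{eqn:sf}) on $\mathcal X$ is bounded by a constant $\Lambda$, whatever the motion. Liouville's formula on $[0,t_1]$ completes the proof.
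\end{proof}

\begin{thm}[Convergence of the full MEKF]\label{thm:main}
Let $A$ have distinct positive eigenvalues, let $\theta\in[0,1]$, and let $K\ge2\kappa$. There are $\delta,\eps_0,c>0$, depending only on $A,\theta,K$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For every motion with $|\bv\omega|\le\delta$, the MEKF converges from almost every initial state in $\mathcal D(\delta)$.
\item[(b)] For every motion, the initial states from which it fails occupy a fraction at most $e^{-c/\eps}$ of $\mathcal D(\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $d$ small, put $\delta=d/(2K)$, and then take $\eps_0$ small. Consider a failing solution that starts in $\mathcal D(\delta)$. Let $T_*\le\infty$ be the first time at which $|\tb|=d$ or $\|R\|=2K$.

For (a), it is first shown that $T_*=\infty$. On each subinterval given by Lemma \ref{lem:itin}, the rate bound implies $\dot{\hat C}=O(d)$ and $\ddt(\hat C\tb)=O(d^2)$. Put $\bv w=\hat C\tb+A^{-1/2}H_i\bv y$, so that $\bv w=O(d)$. Then $\dot{\bv y}=-\bv w+O(d^2)$, and
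\[
\dot{\bv w}=-A^{-1/2}H_i\bv w+O(d^2),\qquad \dot Z=-A^{1/2}Z+\hat C+O(d).
\]
The matrix $A^{-1/2}H_i$ is diagonal and nonsingular. Integrate $Z$ and the stable components of $\bv w$ forward in time, and the unstable components backward. Except within $O(\log(1/d))$ of the ends of the subinterval, this gives $\bv w=O(d^2)$ and $Z=A^{-1/2}\hat C+O(d)$. Consequently,
\begin{equation}\label{eqn:quasi}
\bv e+AZ\tb=A^{1/2}\bv w+O(d^2)=O(d^2),\qquad Z^TAZ\ge\tfrac12I .
\end{equation}
These relations hold on $[0,T_*)$ outside a set of times whose length is at most a constant $L'$, independent of $\eps$ and $T_*$.

Now let $V_b=\tb^TR^{-1}\tb$. By (\ref{eqn:slow}) and completion of the square,
\begin{align*}
\eps^{-1}\dot V_b&=2\bv e^TZ\tb+\tb^TZ^TAZ\tb-|R^{-1}\tb|^2\\
&\le|\bv e+AZ\tb|^2-V_b/(2K).
\end{align*}
When (\ref{eqn:quasi}) holds, the right side is at most $O(d^4)-V_b/(2K)$, and also $\ddt\|R\|\le\eps(1-\frac12\|R\|^2)$. At all other times, both $V_b$ and $\|R\|$ change at a rate $O(\eps)$. Since $V_b(0)\le K\delta^2$, it follows that on $[0,T_*)$
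\[
\|R\|\le K+O(\eps L'),\qquad |\tb|^2\le2KV_b\le\tfrac12d^2+O(d^4)+O(\eps L').
\]
These bounds are strictly below $2K$ and $d^2$, so $T_*=\infty$.

By Lemma \ref{lem:itin}, the solution thus stays in $\mathcal X$ forever, and in one $\mathcal U_i$ from some integer time $t_1$ onward. Letting $t_2\to\infty$ in Lemma \ref{lem:vol} places its initial state in a countable union of null sets. This proves (a).

For (b), note that $\tb$ and $R$ change at a rate $O(\eps)$ on $\mathcal X$, whatever the motion. Hence $T_*\ge T:=c_1/\eps$ for a constant $c_1>0$. Let the subintervals of $[0,T)$ given by Lemma \ref{lem:itin} start at times $s_j$, in increasing order, and have lengths $\ell_j$. Then
\[
s_j\le L+\sum_{l<j}\ell_l,\qquad T\le L+\sum_j\ell_j .
\]
If $\ell_j\le(\Lambda/\gamma)s_j+c_2T$ for every $j$, then $T\le(1+\Lambda/\gamma)^3(L+3c_2T)$. This is false for a small constant $c_2>0$ and all large $T$. Some subinterval therefore satisfies $\gamma\ell_j-\Lambda s_j>\gamma c_2T$.

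Round the endpoints of this subinterval inward to integers. There are $O(T^2)$ choices of the endpoints and of $i$. By Lemma \ref{lem:vol}, the failing states have volume $O(T^2e^{-\gamma c_2T})$. The volume of $\mathcal D(\delta)$ does not depend on $\eps$, and (b) follows.
\end{proof}

Two consequences are worth noting. First, fix $\sigma_\omega$, $\sigma_b$, and any physical bounds on the rate and the initial bias error. Scaling all the $\sigma_n$ down leaves the normalized $A$ unchanged, while $k\to\infty$ and $\eps\to0$. Part (a) thus applies once the vector measurements are weighted heavily enough, with the initial covariance scaled as in $\mathcal D(\delta)$.

Second, suppose that the initial state is random, with density at most $e^{c/(2\eps)}$ relative to the uniform distribution on $\mathcal D(\delta)$. By (b), the probability of failure is at most $e^{-c/(2\eps)}$ for every motion. This covers a uniformly random attitude, combined with a prescribed bias error and covariance in the interior of $\mathcal D(\delta)$ that carry an exponentially small random perturbation.

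\section{False Lock} \label{sec:lock}

The restrictions on the rate and the bias in Theorem \ref{thm:main} are not artifacts of the proof. Near a half turn, a fast oscillation reverses the sign of the average bias correction. A solution that lingers there can acquire a bias error so large that the attitude error makes whole turns, which the filter does not detect.

The construction uses the fact that (\ref{eqn:sf}) is affine in $C$. The equations make sense for any piecewise continuous matrix function $C(t)$, which will be called an \emph{input}. Write $\chi=(E,S,Z)$. The \emph{frozen system} is (\ref{eqn:sf}) with $\eps=0$. It is an equation for $\chi$ with $\tb$ as a parameter.

Suppose that the input has period $\tau$, and that the frozen period map has a hyperbolic fixed point $\chi_*(\tb)$, depending smoothly on $\tb$ in an open set. Let $\bv f(\tb)$ and $\Gamma(\tb)$ be the averages of $Z^T\bv e$ and $Z^TAZ$ over the corresponding periodic solution. The \emph{averaged system}, in the slow time $s=\eps t$, is
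\begin{equation}\label{eqn:avg}
\bar{\bv b}'=\bar R\bv f(\bar{\bv b}),\qquad \bar R'=I-\bar R\,\Gamma(\bar{\bv b})\bar R .
\end{equation}

\begin{lem}\label{lem:avg}
Let $(\bar{\bv b},\bar R)$ solve (\ref{eqn:avg}) on $[0,s_1]$, with $s_1>0$ and $\bar R>0$. Put $X(s)=(\chi_*(\bar{\bv b}(s)),\bar{\bv b}(s),\bar R(s))$ and $t_\eps=\tau\lfloor s_1/(\eps\tau)\rfloor$. For small $\eps$, (\ref{eqn:sf}) has a solution that stays in a fixed compact set on $[0,t_\eps]$, and whose states at times $0$ and $t_\eps$ tend to $X(0)$ and $X(s_1)$ as $\eps\to0$.

If the fixed points are attracting, the state at $t_\eps$ tends to $X(s_1)$ for every solution that starts at $(\chi,\bar{\bv b}(0),\bar R(0))$ with $\chi$ in the basin of $\chi_*(\bar{\bv b}(0))$. The convergence is uniform on compact sets of such initial states.
\end{lem}

\begin{proof}
The period map of (\ref{eqn:sf}) is a diffeomorphism onto its image and depends smoothly on $\eps$. At $\eps=0$, the graph of $\chi_*$ over $(\tb,R)$ is a manifold of fixed points with no normal multiplier on the unit circle. By the slow manifold theorem for maps \cite[Theorem 3.1]{Jelb23}, a compact piece of such a manifold persists as a locally invariant graph $\chi=\chi_*(\tb)+O(\eps)$. On this graph, one period advances $(\tb,R)$ by an Euler step of length $\eps\tau$ for (\ref{eqn:avg}), with an error $O(\eps^2)$. The first claim follows from the convergence of Euler's method.

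In the attracting case, a bounded number of periods brings $\chi$ close to $\chi_*$ and changes $(\tb,R)$ by $O(\eps)$. From then on, measure the distance from $\chi$ to $\chi_*(\tb)$ in a norm adapted to the contraction and smooth in $\tb$. Each period multiplies this distance by at most a fixed factor below one and adds $O(\eps)$. The distances thus have a bounded sum over $O(1/\eps)$ periods, and they add a total error $O(\eps)$ to the Euler steps.
\end{proof}

Suppose that the fixed points are attracting and that (\ref{eqn:avg}) has an exponentially stable equilibrium $(\bv b_*,R_*)$ with $\bv b_*\ne\bv0$. Call a state \emph{trapped} if $(\tb,R)$ lies in the basin of this equilibrium and $\chi$ lies in the basin of $\chi_*(\tb)$. The trapped states form an open set.

Every state in a given compact set of trapped states fails when $\eps$ is small. To see this, enlarge the set to contain a small closed ball about $(\chi_*(\bv b_*),\bv b_*,R_*)$. By Lemma \ref{lem:avg} with $s_1$ large, a whole number of periods maps the set into the ball. By repetition, each solution returns to the ball forever, and $\tb$ does not tend to zero.

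\begin{thm}[Sharpness]\label{thm:sharp}
Let $A,\theta,K,\delta$ be as in Theorem \ref{thm:main}. There are $W,B,c',\eps_1>0$ such that the following hold for $0<\eps\le\eps_1$.
\begin{enumerate}
\item[(a)] For some smooth motion with $|\bv\omega|\le W$, which depends on $\eps$, the MEKF fails on a fraction at least $e^{-c'/\eps}$ of $\mathcal D(\delta)$.
\item[(b)] For some smooth periodic motion with $|\bv\omega|\le W$, it fails on a nonempty open subset of $\mathcal D(B)$. Neither this motion nor this subset depends on $\eps$.
\end{enumerate}
In both cases, the bias error of the solutions concerned does not tend to zero.
\end{thm}

\begin{proof}
Let $\bv i_1,\bv i_2,\bv i_3$ be the coordinate vectors. Three inputs of the form $C=\bv i_3\bv g(t)^T$, with $|\bv g|\le1$, are constructed first. They are replaced by true motions at the end.

\emph{The trap.} For $j=1,2,3$ in turn, apply a pulse $\bv g=\bv i_j$ of short duration $h$, followed by a pause $\bv g=\bv0$ of duration $1$. Repeat this periodically. Put $\bv\beta=h\tb$ and $\zeta=Z/h$, and rescale time within each pulse by $h$. The frozen period map is then smooth in $h$ up to $h=0$, where the $j$th pulse becomes the jump
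\[
E\mapsto\exp(-\beta_j(\bv i_3)\crs)E,\qquad S\mapsto S,\qquad \zeta\mapsto\zeta+E^T\bv i_3\bv i_j^T .
\]

Take $h=0$ and $\bv\beta=2\pi\bv i_3$. The pulses then leave $E$ unchanged. In the pauses, $(E,S)=(I,A^{-1/2})$ is an exponentially stable equilibrium, at which $\dot\zeta=-A^{1/2}\zeta$. There is therefore an attracting periodic solution $(I,A^{-1/2},\zeta_*(t))$, along which $\bv e=\bv0$.

Under a variation $\delta\bv\beta$, the variation $\delta\bv x$ of this periodic solution jumps by $-\bv i_3\,\delta\beta_j$ at the $j$th pulse and obeys $\delta\dot{\bv x}=-A^{1/2}\delta\bv x$ in the pauses. Hence $\delta\bv x=-\zeta_*\delta\bv\beta$. The average of $\zeta^T\bv e$ thus has the derivative $-\Gamma_0$ with respect to $\bv\beta$, where $\Gamma_0$ is the average of $\zeta_*^TA\zeta_*$. This matrix is positive definite, because $\zeta_*\bv z\equiv\bv0$ forces every jump $\bv i_3z_j$ to vanish.

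For small $h>0$, the attracting fixed point persists. The implicit function theorem gives a zero $\bv b_*=h^{-1}(2\pi\bv i_3+O(h))$ of $\bv f$, with
\[
D\bv f(\bv b_*)=-h^2(\Gamma_0+O(h)),\qquad \Gamma(\bv b_*)=h^2(\Gamma_0+O(h)).
\]
Put $R_*=\Gamma(\bv b_*)^{-1/2}$. The linearization of (\ref{eqn:avg}) at $(\bv b_*,R_*)$ is block triangular, with diagonal blocks $-h(\Gamma_0^{1/2}+O(h))$ and $X\mapsto-R_*^{-1}X-XR_*^{-1}$. The equilibrium is thus exponentially stable. Its basin contains $(\bv b_*,R)$ for every $R>0$, since the Riccati equation with constant $\Gamma>0$ converges to $\Gamma^{-1/2}$.

The frozen equations for $(E,S)$ do not contain $Z$, and the equation for $Z$ is affine. So there is an open neighborhood $\mathcal N$ of $(I,A^{-1/2})$, independent of small $h$, such that
\begin{equation}\label{eqn:trapped}
\text{every state with $(E,S)\in\mathcal N$ and $\tb=\bv b_*$ is trapped.}
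\end{equation}

\emph{The transfer.} Let $\bv u=\bv b_*/|\bv b_*|$, and apply $\bv g=\bv u$ for the time $\pi/|\bv b_*|=O(h)$. With $\tb=\bv b_*$, the frozen system carries $(E,S)=(D_3,A^{-1/2})$ to $(I,A^{-1/2})+O(h)$. Fix $h$ so small that this point lies in $\mathcal N$ and that $|\bv b_*|>\delta$.

\emph{The pump.} Let $\bv g=\alpha\cos\psi\;\bv u$, where $\psi=2\sqrt\kappa\,t$. For $\alpha=0$, the frozen system has the hyperbolic equilibrium $(D_3,A^{-1/2},0)$, whatever $\tb$ is. For small $\alpha$ and $|\tb|<2|\bv b_*|$, it continues to a locally unique hyperbolic periodic solution. The set
\[
E=\exp(\phi(\bv i_3)\crs),\qquad S\bv i_3=\kappa^{-1/2}\bv i_3,\qquad Z=z\,\bv i_3\bv u^T
\]
is invariant and contains the equilibrium, so it contains the periodic solution. On this set $\bv e=\kappa\sin\phi\;\bv i_3$, and for $\tb=\rho\bv u$,
\[
\dot\phi=-\alpha\rho\cos\psi-\sqrt\kappa\sin\phi,\qquad \dot z=\alpha\cos\psi-\sqrt\kappa\,z .
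\]
The periodic solution is
\[
z=\frac{\alpha(\cos\psi+2\sin\psi)}{5\sqrt\kappa},\qquad
\phi=\pi+\frac{\alpha\rho(\cos\psi-2\sin\psi)}{5\sqrt\kappa}+O(\alpha^2).
\]
Averaging $\kappa z\sin\phi$ and $\kappa z^2$ gives
\[
\bv f(\rho\bv u)=\left(\tfrac3{50}\alpha^2\rho+O(\alpha^3)\right)\bv u,\qquad \Gamma(\rho\bv u)=\tfrac1{10}\alpha^2\bv u\bv u^T .
\]

Fix $\alpha>0$ so small that $\bv u^T\bv f>0$ for $\delta/2\le\rho\le|\bv b_*|$. Start (\ref{eqn:avg}) at $(\frac\delta2\bv u,I)$. Then $\bv u$ remains an eigenvector of $\bar R$, with eigenvalue at least $1$. So $\bar{\bv b}$ moves along $\bv u$ and reaches $\bv b_*$ at a finite slow time $s_1$. If $\alpha$ is small enough, the initial point $X(0)$ is interior to $\mathcal D(\delta)$, and by (\ref{eqn:trapped}) the frozen transfer takes $X(s_1)$ to a trapped state $X_1$.

\emph{True motions.} A matrix $\bv i_3\bv g^T$ with $|\bv g|=1$ equals $\frac12(U+D_3U)$, where $U\in SO(3)$ has third row $\bv g^T$. All three inputs therefore take values in the convex hull of $SO(3)$. By rapid switching \cite{Gamk78}, the transfer and one period of each of the other two inputs can be approximated by smooth paths in $SO(3)$, in the sense that their indefinite integrals converge uniformly. The paths may be taken equal to $I$ near their ends, so that they can be concatenated smoothly.

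The frozen system and its variational equations are affine in $C$. Integration by parts and Gronwall's inequality then show that the frozen flow maps, and the integrals of $Z^T\bv e$ and $Z^TAZ$, converge with their first derivatives on compact sets. Hyperbolic fixed points and exponentially stable equilibria persist under such perturbations, and compact subsets of their basins remain in the basins.

Choose closed balls of trapped states about $X_1$ and about $X_2=(I,A^{-1/2},0,\bv b_*,I)$. Fix approximating paths so accurate that both balls remain trapped, the new $X(0)$ is interior to $\mathcal D(\delta)$, and the new $X_1$ is interior to the first ball. These paths do not depend on $\eps$. Let $W$ bound their angular velocities. The periodic trap motion and the second ball prove (b), with $B=2|\bv b_*|$.

For (a), run the pump until $t_\eps$, then the transfer, and then the trap forever. For small $\eps$, Lemma \ref{lem:avg} supplies a solution that starts inside $\mathcal D(\delta)$ and lies inside the first ball at the end of the transfer. In both cases its distance from the boundary is bounded below. Until then it stays in a fixed compact set, for a time $O(1/\eps)$. By Gronwall's inequality, all initial states within a distance $e^{-O(1/\eps)}$ of its own also arrive in the ball, and so they fail. They have volume at least $e^{-O(1/\eps)}$.
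\end{proof}

\section{Convergence with a Large Initial Covariance} \label{sec:inflate}

An unknown initial state is commonly expressed by choosing $P(0)$ large. The last theorem justifies this practice. It needs no smallness of $\eps$, of the rate, or of the bias error.

\begin{thm}[Arbitrary tuning]\label{thm:inflate}
Let $A$ have distinct positive eigenvalues, let $\theta\in[0,1]$, and let $\eps>0$. Almost every pair $(E_0,\Sigma_0)$, with $\Sigma_0>0$, has the following property. For all $B$ and $W$ there is a $\lambda_0$, depending also on the pair, such that the MEKF converges whenever
\[
E(0)=E_0,\qquad \Sigma(0)=\lambda\Sigma_0,\qquad \lambda\ge\lambda_0,\qquad |\tb(0)|\le B,\qquad |\bv\omega|\le W .
\]
If $\theta=1$, then for every $\Sigma_0$ the property holds for almost every $E_0$.
\end{thm}

\begin{proof}
Put $\tau=\lambda t$ and $\bar\Sigma=\Sigma/\lambda$. On bounded intervals of $\tau$, and uniformly over the motion and $|\tb(0)|\le B$, the solutions of (\ref{eqn:err}) tend as $\lambda\to\infty$ to those of
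\begin{equation}\label{eqn:lim}
\frac{\mathrm dE}{\mathrm d\tau}=-E(\bar\Sigma_a\bv e)\crs,\quad
\frac{\mathrm d\tb}{\mathrm d\tau}=-\bar\Sigma_c^T\bv e,\quad
\frac{\mathrm d\bar\Sigma^{-1}}{\mathrm d\tau}=[\diag(\bar\Omega,0),\bar\Sigma^{-1}]+\diag(A,0),
\end{equation}
where $\bar\Omega=(1-\theta)(\bar\Sigma_a\bv e)\crs$. In the time $\log(1+\tau)$, the variables $E$ and $Y=\bar\Sigma_a^{-1}/(1+\tau)$ obey the autonomous system
\[
E'=-E(Y^{-1}\bv e)\crs,\qquad Y'=(1-\theta)[(Y^{-1}\bv e)\crs,Y]+A-Y .
\]
The eigenvalues of $Y$ stay in a compact subset of $(0,\infty)$, and $\Phi'=-\bv e^TY^{-1}\bv e$. By LaSalle's principle, $E$ tends to some $D_i$, and then $Y\to A$. The linearization at $(D_i,A)$ is block triangular, with diagonal blocks $-A^{-1}H_i$ and $-I$. For $i\ne0$ it is hyperbolic and unstable, so its stable manifold is a null set. Thus $E\to I$ for almost every $(E_0,\Sigma_0)$.

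If $\theta=1$, then $Y$ evolves independently of $E$, and the flow maps the fibers $\{Y=\text{const}\}$ diffeomorphically onto one another. The local stable manifold of $(D_i,A)$ contains all nearby points $(D_i,Y)$. It is therefore transverse to the nearby fibers, and for $i\ne0$ it meets each in a null set. So for every $\Sigma_0$, $E\to I$ for almost every $E_0$.

Fix a pair for which $E\to I$. Below, the implied constants depend only on $A$, $\eps$, and $\Sigma_0$. In (\ref{eqn:lim}), the attitude block of $\bar\Sigma^{-1}$ is $O(1+\tau)$, and the other blocks have constant norms, the bias block being constant. Hence
\[
\bar\Sigma_c=-\bar\Sigma_a(\bar\Sigma^{-1})_c\left((\bar\Sigma^{-1})_b\right)^{-1}=O\left(1/(1+\tau)\right),\qquad |\tb|\le B+O(\log(1+\tau)).
\]
As $\bv x\to\bv0$, it follows that $\bv\xi^T\bar\Sigma^{-1}\bv\xi=o(\tau)$. Given a small $\mu>0$, there is therefore a $T\ge1$ such that, for all large $\lambda$, the actual solution satisfies
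\[
V(t_0)\le\mu t_0,\qquad t_0=T/\lambda .
\]

Put $t_1=T^{-1/2}$. On $[t_0,t_1]$, Lemma \ref{lem:cov} applied from time zero gives
\[
\|\Sigma_b\|=O(\lambda),\qquad \|\Sigma_a\|=O(\lambda^{1/3}+t^{-1}),\qquad \|S^{-1}\|=O(t).
\]
As long as $V\le2\mu t_0$, and for large $\lambda$, (\ref{eqn:cs}) then gives
\[
|\bv x|^2=O(\mu)<1,\qquad m^2=O\left((\lambda+t^{-3})V\right),\qquad |\bv\eta_a|^2=O(tV).
\]
By (\ref{eqn:Vdot}),
\[
\dot V\le2m^2|\bv\eta_a|^2=O\left((\lambda t+t^{-2})\mu^2t_0^2\right).
\]
Since $\lambda t_1^2=1/t_0$, the integral of the right side over $[t_0,t_1]$ is $O(\mu^2t_0)$. For $\mu$ small enough, $V<2\mu T/\lambda$ therefore holds on all of $[t_0,t_1]$.

Now keep $\mu$ and $T$ fixed and let $\lambda\to\infty$. On $[t_1/2,t_1]$, both $m$ and $|\bv\omega'|\le W+m$ are bounded independently of $\lambda$. By Lemma \ref{lem:cov}, so are $\|\Sigma(t_1)\|$ and $\|S^{-1}(t_1)\|$. Meanwhile $V(t_1)\to0$, and hence $\bv x(t_1)\to\bv0$. For all large $\lambda$, Lemma \ref{lem:capture} applies at $t_1$.
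\end{proof}

\section{Conclusions}

The full MEKF with gyro bias has convergence guarantees that extend over the whole rotation group. Suppose that the bias loop is slow, the initial bias error is small against the attitude bandwidth, and the initial covariance has its steady-state order. Then almost every initial state converges under slow rotation. Under arbitrary bounded rotation, the worst-case fraction of failures is $\exp(-\Theta(\sigma_\omega^2/(\sigma_b\sigma_v)))$. The lower bound shows that the almost global argument for complementary filters cannot be extended to the full MEKF, and the upper bound shows how little is lost. For any tuning, sufficient inflation of the initial covariance gives convergence from almost every initial attitude and covariance.

The analysis is limited to continuous time, exact measurements, and constant reference vectors with distinct information eigenvalues. Except in the last statement of Theorem \ref{thm:inflate}, the exceptional sets are measured with the initial covariance varying. The constants in Lemma \ref{lem:capture} are explicit but conservative, and those in the theorems have not been evaluated.

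\section*{Appendix}

Table \ref{tbl:notation} collects the main notation.

\begin{table}[h]
\caption{Notation}\label{tbl:notation}\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\hat a$, $\check a$ & Estimate and measurement of $a$\\
$\bv y\crs$, $[X,Y]$ & Matrix of $\bv z\mapsto\bv y\times\bv z$; commutator $XY-YX$\\
$|\cdot|$, $\|\cdot\|$ & Euclidean or Frobenius norm; spectral norm\\
$E$, $\bv x$, $\tb$ & Attitude error, twice its quaternion vector part, bias error\\
$\Phi$, $\bv e$ & Measurement cost; innovation in inertial coordinates\\
$X_a$, $X_c$, $X_b$ & Attitude, cross, and bias blocks of a $6\times6$ matrix $X$\\
$S$, $Z$, $R$ & Separate-bias coordinates of the covariance $\Sigma$\\
$\eps$, $\kappa$ & Bandwidth ratio; condition number of $A$\\
\hline
\end{tabular}
\end{table}

Rodrigues' formula $E=I+q_0\bv x\crs+\frac12\bv x\crs^2$ gives $1-\bv r^TE\bv r=\frac12|\bv x\times\bv r|^2$ for a unit vector $\bv r$. Summation yields $\Phi=\frac12\bv x^TA\bv x$. Comparing $\dot\Phi=\bv e^T\bv y$ with $\dot{\bv x}=J\bv y$ yields $\bv e=J^TA\bv x$. Also $JJ^T=I-\frac14\bv x\bv x^T$ and $\|J-I\|^2=2-2q_0\le\frac12|\bv x|^2$, which completes (\ref{eqn:quat}).

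It follows that $|\bv e|^2=|A\bv x|^2-\frac14(\bv x^TA\bv x)^2$. As $|\bv x|\le2$, this vanishes exactly when $\bv x$ is zero or is an eigenvector of $A$ of length $2$. With $M=\sum_n\sigma_n^{-2}\bv r_n\bv r_n^T=\frac12\tr(A)I-A$, the cost is $\Phi=\tr(M(I-E))$, and its Hessian at $D_i$ is $H_i=\tr(MD_i)I-MD_i$. For $i\ne0$, the diagonal entries of $H_i$ are $-a_i$ and the two numbers $a_j-a_i$, $j\ne i$.

Inverting the Riccati equation in (\ref{eqn:err}) gives
\begin{equation}\label{eqn:info}
\ddt\Sigma^{-1}=-\Sigma^{-1}G-G^T\Sigma^{-1}+\diag(A,0)-\Sigma^{-1}\diag(I,\eps^2I)\Sigma^{-1}.
\end{equation}
The attitude and cross blocks of $\Sigma^{-1}$ are $S^{-1}$ and $S^{-1}Z$, so the attitude block of (\ref{eqn:info}) is equivalent to (\ref{eqn:S}). The equations for $Z$ and $R$ follow from
\[
\dot\Sigma_c=(\Omega-\Sigma_aA)\Sigma_c-\hat C\Sigma_b,\qquad \dot\Sigma_b=\eps^2I-\Sigma_c^TA\Sigma_c .
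\]

\end{document}
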